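# On the learnability of infinite powers of vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a recursively enumerable (r.e.) subspace of $V_\infty$, the standard space of countably infinite dimension over a recursive field. We determine when the r.e. subspaces of the infinite direct power of $V_\infty/V$ can be learned from an informant. Explanatory and behaviourally correct learnability turn out to be equivalent. Both hold iff a single oracle machine computes the halting problem, up to finitely many errors, from every proper r.e. superspace of $V$. In particular, all these superspaces must be Turing complete, where previously only highness was known to be necessary. Completeness alone does not suffice, and the errors cannot always be removed. The criterion is also expressed by one first-order sentence about the lattice of r.e. subspaces of the power. In fact, the theory of this lattice determines the power up to recursive semilinear isomorphism.

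*Keywords:* Inductive inference; Learning from an informant; Recursively enumerable vector spaces; Turing completeness; First-order definability

**Contents**

1. Introduction
2. Preliminaries
3. Learning all recursively enumerable sets with an oracle
4. Learning infinite powers from an informant
5. Learnability and the lattice of subspaces
6. Extending the characterization

## 1. Introduction

A learner in the sense of Gold [12] reads more and more data about an r.e. set and keeps conjecturing indices for it. It succeeds explanatorily (*Ex*) if it settles on one correct index, and behaviourally correctly (*BC*) if almost all of its indices are correct. When the sets are the substructures of an algebraic structure, one would like to know which features of the structure decide between success and failure.

Harizanov and Stephan [14] studied this for the class $\mathcal L(V)$ of r.e. superspaces of an r.e. space $V$. Over the rationals, they described learnability from text and from switching type of information by conditions on dimensions. Against a similar description for learning from an informant, they exhibited two 0-thin spaces that behave differently. For the first, $\mathcal L(V)$ is *Ex*-learnable, and so is $\mathcal L(V^\omega)$, where $V^\omega$ is the direct sum of infinitely many copies of $V$. For the second, $\mathcal L(V)$ is not *Ex*-learnable and $\mathcal L(V^\omega)$ is not even *BC*-learnable.

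Their two arguments for infinite powers are far apart. The positive one uses that the complement of the halting set $K$ is uniformly enumerable relative to all proper r.e. superspaces of $V$ [14, Theorem 4.1 and Proposition 4.3]. The negative one applies when $V$ is not high [14, Theorem 4.5]. It rests on the theorem of Fortnow et al. [9] that an r.e. oracle which permits *BC*-learning of all recursive functions is high. By Adleman and Blum [1], every high oracle does permit this, so the method stops there. Later work has treated closed sets of matroids [11], sets closed under positive equivalence relations [5] and isomorphism types of structures [4]. To our knowledge, the infinite powers have not been taken up again.

We ask what exactly makes an infinite power learnable, and whether this is really invisible to its algebra.

The answer to the first question is that the coding used by Harizanov and Stephan is unavoidable, up to finitely many errors. The class $\mathcal L(V^\omega)$ is *BC*-learnable from an informant iff it is *Ex*-learnable from an informant, iff one machine computes a finite variant of $K$ from each proper r.e. superspace of $V$ (Theorem 4.1). The main step is Theorem 3.1. It extracts $K$ from any r.e. oracle that permits *BC*-learning of all r.e. sets, and it does so without being given an index of the oracle. Oracles for learning r.e. sets were studied by Kummer and Stephan [16], and we claim no priority for what Theorem 3.1 says about one fixed oracle. It is the uniformity that yields the characterization and the collapse of *BC* to *Ex*.

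The answer to the second question is negative. One first-order sentence holds in the lattice $\mathcal L(V^\omega)$ exactly when this class is learnable (Corollary 5.5). So the two infinite powers of [14] do not even have elementarily equivalent lattices, although all 0-thin spaces have isomorphic ones. Here we build on Guichard's proof [13] that the automorphisms of the lattice of r.e. subspaces of $V_\infty$ are recursive; see also [7]. We extend his method to quotients that need not have an r.e. basis, and combine it with an interpretation of arithmetic. Earlier codings in subspace lattices are due to Nerode and Smith [17] and to Galminas and Rosenthal [10]. Because our sentence codes arithmetic, it is much less natural than the dimension conditions of [14].

## 2. Preliminaries

### 2.1. Notions from recursion theory

Our notation follows Soare [18]. The $e$th partial recursive function is $\varphi_e$, its domain is $W_e$, and $W_{e,s}\subseteq\{0,\dots,s-1\}$ is the part of $W_e$ enumerated in $s$ steps. The oracle machines are $\Psi_0,\Psi_1,\dots$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. The halting set $K$ has finite approximations $K_s$, and every r.e. set is one-one reducible to it. Finite objects are identified with their codes, and sets with their characteristic functions.

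We write $A{\restriction}n$ for the string $A(0)\dots A(n-1)$, and $\sigma\prec A$ if $\sigma=A{\restriction}|\sigma|$. The set of positions at which $\sigma$ has a 1 is $\sigma^+$. Two sets are *finite variants* if their symmetric difference is finite.

### 2.2. Notions from algebra

Fix a recursive field $F$, finite or infinite. The space $V_\infty$ has the basis $\epsilon_0,\epsilon_1,\dots$, and $E_n$ is the span of $\epsilon_0,\dots,\epsilon_{n-1}$. The span of $W_e$ is $V_e$. For an r.e. subspace $V$, let $\mathcal L(V)$ be the lattice of r.e. subspaces containing $V$. A member of $\mathcal L(V)$ is *proper* if it differs from $V_\infty$; it may equal $V$.

Let $l_i$ be the linear map with $l_i(\epsilon_j)=\epsilon_{\langle i,j\rangle}$. Every vector is uniquely a finite sum $\sum_i l_i(x_i)$, and $x_i$ is its $i$th *component*. The *infinite power* of $V$ is
$$V^\omega=l_0(V)+l_1(V)+\cdots .$$
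It is denoted by $V_{lp}$ in [14, Definition 4.2]. The quotient $V_\infty/V^\omega$ is the direct sum of infinitely many copies of $V_\infty/V$.

An r.e. space $V$ of infinite codimension is *0-thin* if all proper members of $\mathcal L(V)$ have finite dimension over $V$. It is *strongly supermaximal* if every r.e. set disjoint from $V$ lies in some $V+E_n$. The second property implies the first: apply it to a coset $q+W$ with $q\notin W$.

We use the fundamental theorem of projective geometry [3] in the following form. For spaces of dimension at least 3, every isomorphism between their lattices of finite-dimensional subspaces is induced by a semilinear bijection.

### 2.3. Notions from learning theory

**Definition 2.1.** A *learner* is a total function $M$ from binary strings to indices. It *InfBC-learns* $A$ if $W_{M(A\restriction n)}=A$ for almost all $n$. It *InfEx-learns* $A$ if, in addition, $M(A{\restriction}n)$ is eventually constant. A class is learnable under a criterion if one recursive learner learns all its members.

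This is equivalent to the definition in [14], since a learner can sort an informant and can pass from a set to its span. A learner computed with an oracle still outputs ordinary, unrelativized indices.

## 3. Learning all recursively enumerable sets with an oracle

The usual way to defeat a *BC*-learner is to follow a recursive set until the conjecture contains a number not yet presented, and then to omit that number; compare [6]. If the learner has an r.e. oracle, such a move may rest on a wrong approximation to the oracle. The numbers enumerated for it cannot be withdrawn, and they may obstruct the next attempt.

We therefore arrange that the effect of all earlier wrong moves is described by one dyadic rational. A move of weight $2^{-n}$ raises this rational to the next multiple of $2^{-n}$. Such a move has only finitely many possible outcomes, and the oracle can prepare for all of them in advance. Similar bookkeeping is familiar from the theory of r.e. reals [15]. The second half of the proof adapts the argument for Arslanov's completeness criterion [2], and lets the learner itself supply indices for its oracle.

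**Theorem 3.1.** *For every oracle machine $M$ there is an oracle machine $\Psi$ with the following property. If $X$ is r.e. and $M^X$ is a learner that InfBC-learns all r.e. sets, then $\Psi^X$ is the characteristic function of a finite variant of $K$.*

**Proof.** Let $X$ be as in the statement, and put $H^X(\sigma)=W_{M^X(\sigma)}$. For a string $\tau$, put $H^\tau(\sigma)=W_{e,|\tau|}$ if $M^\tau(\sigma)$ outputs $e$ within $|\tau|$ steps, with all queries below $|\tau|$. Otherwise put $H^\tau(\sigma)=\emptyset$. As $\tau$ runs through the initial segments of $X$, these finite sets increase to $H^X(\sigma)$.

A *frame* is a pair $\alpha=(\sigma,R)$, where $\sigma$ is a string and $R=\{a+bk:k\in\mathbb N\}$ is an arithmetic progression with $a\geq|\sigma|$ and $b\geq1$. List the positive dyadic rationals effectively and without repetition as $d_0,d_1,\dots$. The *columns*
$$R(d_i)=\{a+b\,2^i(2k+1):k\in\mathbb N\}$$
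are pairwise disjoint progressions inside $R$. For dyadic $r\geq0$, define the uniformly recursive sets
$$G(\alpha,r)=\sigma^+\cup\bigcup_{0<r'\leq r}R(r').$$
For $r>0$, a *$\tau$-witness for $(\alpha,r)$* is a pair $(m,y)$ with
$$|\sigma|\leq m\leq y,\qquad y\in R(r),\qquad y\in H^\tau(G(\alpha,r){\restriction}m).$$
Call $\tau$ *$(\alpha,n)$-ready* if there is a $\tau$-witness for $(\alpha,r)$ for each multiple $r$ of $2^{-n}$ with $0<r\leq2$. This property is decidable. For a set $Y$, let $f^Y_\alpha(n)$ be the shortest $(\alpha,n)$-ready initial segment of $Y$, if there is one.

Since $M^X$ learns $G(\alpha,r)$, which contains the infinite set $R(r)$, there is a $\tau$-witness for $(\alpha,r)$ for all sufficiently long $\tau\prec X$. Hence $f^X_\alpha$ is total for every frame $\alpha$.

**Claim.** *There is a frame $\alpha$ such that $\varphi_n(n)=f^X_\alpha(n)$ holds for no $n$.*

Suppose not. Fix a recursive enumeration $X_0\subseteq X_1\subseteq\cdots$ of $X$. We enumerate a set $A$ that $M^X$ does not learn.

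*Construction.* We maintain a finite stack with entries $0,\dots,k$. Entry $i$ has a frame $\alpha_i=(\sigma_i,R_i)$, fixed when the entry is created, and a dyadic rational $r_i$. Each entry $i<k$ also holds a string $\tau_i$. Initially $A$ is empty, $k=0$, $\sigma_0$ is the empty string, $R_0=\mathbb N$ and $r_0=0$. Stage $s$ has two steps.

1. If $\tau_i\not\prec X_s$ for some $i<k$, take the least such $i$. Discard $\tau_i$ and all entries after $i$, and set $k=i$. The value $r_i$ is kept.

2. Look for the least $n\leq s$ such that $\varphi_n(n)$ converges within $s$ steps to an $(\alpha_k,n)$-ready string $\tau\prec X_s$. If there is one, entry $k$ *acts with $n$* as follows.
   - Let $r$ be the least multiple of $2^{-n}$ strictly greater than $r_k$. Let $(m,y)$ be the least $\tau$-witness for $(\alpha_k,r)$.
   - Enumerate into $A$ all elements of $G(\alpha_k,r)$ below $y$. Set $r_k=r$ and $\tau_k=\tau$.
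   - Let $\sigma_{k+1}$ be the shortest initial segment of the current $A$ whose length exceeds $y$ and all current elements of $A$. Let $R_{k+1}=\{x\in R_k(r):x\geq|\sigma_{k+1}|\}$. Append this frame to the stack, with $r_{k+1}=0$.

*Verification.* An entry acts with a given $n$ at most once. Indeed, after acting with $n$ it can act again only when $\varphi_n(n)$ has ceased to be an initial segment of $X_s$. As $X_s$ only grows, this string never becomes one again. An action with $n$ raises $r_k$ by at most $2^{-n}$. Thus $r\leq\sum_n2^{-n}=2$ in step 2, and the required witness exists.

At all times, the entries on the stack satisfy
$$\sigma_i^+\subseteq A\subseteq G(\alpha_i,r_i)\quad(i\leq k),\qquad \sigma_{i+1}^+\cup R_{i+1}\subseteq G(\alpha_i,r_i)\quad(i<k).\tag{1}$$
Step 1 preserves (1). An action enumerates only elements of $G(\alpha_k,r)\subseteq\sigma_k^+\cup R_k$, and by (1) this set lies in $G(\alpha_i,r_i)$ for all $i<k$. For the new entry, $\sigma_{k+1}^+=A=G(\alpha_{k+1},0)$ and $R_{k+1}\subseteq R_k(r)$. So step 2 preserves (1) too. In particular, $\sigma_i\prec A$ for as long as entry $i$ remains on the stack.

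Just before an action, $A\subseteq G(\alpha_k,r_k)\subseteq G(\alpha_k,r)$. Also $y\notin G(\alpha_k,r_k)$, because $y\in R_k(r)$ and $r>r_k$. Consequently,
$$\sigma_{k+1}\text{ extends the string }(G(\alpha_k,r){\restriction}y)\,0.\tag{2}$$

We show by induction that for each $k$ some entry $k$ is created and never discarded. This is clear for $k=0$. Consider a permanent entry $k$, and suppose that it never acts with a string $\tau\prec X$. Then each of its actions is eventually cancelled in step 1, so it is the last entry at step 2 of infinitely many stages. By assumption, there is $n^*$ with $\varphi_{n^*}(n^*)=f^X_{\alpha_k}(n^*)$. At almost all of those stages $n^*$ qualifies in step 2. Hence the entry acts infinitely often with numbers $n\leq n^*$, which is impossible.

So at some stage $s$ the entry acts with a string $\tau\prec X$. Since also $\tau\prec X_s$, we have $\tau\prec X_t$ for all $t\geq s$. The entry $k+1$ created by this action is therefore permanent.

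Let $(m_k,y_k)$ be the witness used in that action. By (1) and (2),
$$y_k\in H^X(A{\restriction}m_k)-A.$$
Moreover, $m_k\leq y_k<|\sigma_{k+1}|\leq m_{k+1}$. Thus $M^X$ makes infinitely many wrong conjectures on the r.e. set $A$. This contradiction proves the claim.

*Computing $K$.* The enumeration of $X$ served only to prove the claim. The following procedures use nothing but $M$ and the oracle $X$.

Put $e_j=M^X(X{\restriction}j)$. Since $X$ is itself r.e., $W_{e_j}=X$ for almost all $j$. By the s-m-n theorem there is a recursive function $p$ such that, for $z\in K$,
$$\varphi_{p(\alpha,e,z)}=f_\alpha^{W_{e,t}},\qquad\text{where $t$ is least with }z\in K_t.$$
For a frame $\alpha$ and a number $k$, compute $g_{\alpha,k}(z)$ as follows. Search for $j\geq k$ and $s$ with
$$f^X_\alpha(p(\alpha,e_j,z))\prec W_{e_j,s},$$
and output $K_s(z)$ for the first pair found. The search ends because $f^X_\alpha$ is total and some $e_j$ with $j\geq k$ is an index of $X$. So every $g_{\alpha,k}$ is the characteristic function of a subset of $K$.

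Now take $\alpha$ from the claim, and take $k$ with $W_{e_j}=X$ for all $j\geq k$. We show that $g_{\alpha,k}=K$. Otherwise some $z$ enters $K$ at a stage $t>s$, where $(j,s)$ is the pair found for $z$. Let $n=p(\alpha,e_j,z)$. The string $f^X_\alpha(n)$ is an initial segment of both $W_{e_j,s}$ and $X$, hence also of the intermediate set $W_{e_j,t}$. Therefore $\varphi_n(n)=f^X_\alpha(n)$, contrary to the choice of $\alpha$.

List the functions $g_{\alpha,k}$ effectively as $g_0,g_1,\dots$. Define $\Psi^X(z)=g_i(z)$, where $i$ is least such that $g_i$ has value 1 on all of the finite set $K_z$. Such an $i$ always exists, and for almost all $z$ it is the least $i$ with $g_i=K$. □

## 4. Learning infinite powers from an informant

An informant for a subspace of the power can carry a fixed superspace $W$ of $V$ together with an arbitrary r.e. set. This lets us apply Theorem 3.1 to all such $W$ at once. The two translations below refine those of [14, Proposition 4.3 and Theorem 4.5].

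**Theorem 4.1.** *For every r.e. subspace $V$ of $V_\infty$, the following are equivalent.*

(a) *$\mathcal L(V^\omega)$ is InfEx-learnable.*

(b) *$\mathcal L(V^\omega)$ is InfBC-learnable.*

(c) *There is an oracle machine $\Psi$ such that, for each proper $W\in\mathcal L(V)$, $\Psi^W$ is the characteristic function of a finite variant of $K$.*

(d) *There is an oracle machine $\Psi$ such that, for each proper $W\in\mathcal L(V)$, the domain of $\Psi^W$ is a finite variant of $\overline K$.*

**Proof.** The implications (a) ⇒ (b) and (c) ⇒ (d) are immediate.

(b) ⇒ (c) Let $N$ be a recursive *InfBC*-learner for $\mathcal L(V^\omega)$. For proper $W\in\mathcal L(V)$ and $A\subseteq\mathbb N$, put
$$U(W,A)=\sum_{i\in A}l_i(V_\infty)+\sum_{i\in\mathbb N}l_i(W).$$
This space belongs to $\mathcal L(V^\omega)$ if $A$ is r.e. A vector lies in it iff its $i$th component is in $W$ for each $i\notin A$.

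Let $h(n)$ be the largest $m\leq n$ such that the first $m$ vectors lie in $\sum_{i<n}l_i(V_\infty)$. Then $h$ is recursive and tends to infinity, and $U(W,A){\restriction}h(n)$ can be computed from $W$ and $A{\restriction}n$.

Define an oracle machine $M$ as follows. With oracle $W$ and input $A{\restriction}n$, it finds the least vector $q\notin W$, computes $e=N(U(W,A){\restriction}h(n))$, and outputs an index of $\{i:l_i(q)\in W_e\}$. Whenever $W_e=U(W,A)$, this is an index of $A$. Thus $M^W$ *InfBC*-learns all r.e. sets for every proper $W\in\mathcal L(V)$. As $M$ does not depend on $W$, Theorem 3.1 gives (c).

(d) ⇒ (a) Fix a one-one recursive function $c$ such that $c(e,x,n)\in K$ iff $x\in W_e$. Let $U\in\mathcal L(V^\omega)$ be the space to be learned. The learner outputs a fixed index of $V_\infty$ until it sees a negative datum of the form $l_i(x)$. This happens iff $U\neq V_\infty$.

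For the first such datum, put $W=l_i^{-1}(U)$. This is a proper member of $\mathcal L(V)$, and the informant eventually answers every query to it. Call a pair $(e,k)$ *refuted* if

- some $x\in W_e$ is not in $U$, or
- $\Psi^W(c(e,x,n))$ converges for some $x\in U$ and $n\geq k$.

The learner enumerates the refuted pairs, spending $s$ steps on this when it has $s$ data. It outputs the first coordinate of the least pair not yet found to be refuted.

If $x\in U-W_e$, then all $c(e,x,n)$ lie in $\overline K$, so $\Psi^W$ converges on almost all of them. Hence every pair with $W_e\neq U$ is refuted. If $W_e=U$, then $(e,k)$ is unrefuted for large $k$, because $c$ is one-one and $\Psi^W$ converges on only finitely many elements of $K$. So the learner converges to an index of $U$. □

**Corollary 4.2.** *If $\mathcal L(V^\omega)$ is InfBC-learnable, then every proper member of $\mathcal L(V)$ is Turing complete.*

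Downey and Hird [8] found strongly supermaximal spaces in all nonzero r.e. degrees. Corollary 4.2 settles those of high incomplete degree, which [14] does not cover.

The next two examples show that neither qualification in (c) and (d) can be dropped. The machine must be the same for all $W$, and finitely many errors must be allowed.

**Example 4.3.** There is a strongly supermaximal space $V$ such that all proper members of $\mathcal L(V)$ are Turing complete, but $\mathcal L(V^\omega)$ is not *InfBC*-learnable.

**Proof.** We build $V$ as the union of finite-dimensional spaces $V[s]$, together with an r.e. set $C$. Each level $i\in\mathbb N$ has a movable marker $\epsilon_{g_i}$, where $g_0<g_1<\cdots$. We keep
$$\epsilon_{g_i}\notin V[s]+E_{g_i}\quad\text{for all }i.\tag{3}$$
Initially $V[0]=\{0\}$, $g_i=i$, and no level is declared satisfied. Level $i$ *requires attention* at stage $s$ in the following cases.

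1. $i\in K_s$, and level $i$ has never acted through this case. Put $D=\{\epsilon_{g_i}\}$.
2. $W_{i,s}\cap V[s]=\emptyset$, and some $x\in W_{i,s}$ lies outside $V[s]+E_{g_i+1}$. Put $D=\{\epsilon_{g_i},x\}$ for the least such $x$.
3. Level $i=\langle e,k\rangle$ is not declared satisfied, and $\Psi_e^{V[s]+F\epsilon_{g_i}}(z)$ converges to 0 within $s$ steps for some $z=\langle i,n\rangle\leq s$ not yet in $C$. Put $D=\{\epsilon_{g_i}\}$.

The least level $i\leq s$ that requires attention, if any, acts through the first applicable case. It lets $V[s+1]$ be the span of $V[s]\cup D$. In case 3, it also puts the least such $z$ into $C$ and is declared satisfied. The declarations of all levels greater than $i$ are withdrawn. Finally, choose $r$ such that $E_r$ contains $V[s+1]$ and, in case 3, all vectors queried in the computation. Replace $g_j$ by $g_j+r$ for all $j\geq i$.

For the old value of $g_i$, the set $D$ is independent over $V[s]+E_{g_i}$. So the action does not change the intersection of the space with $E_{g_i}$. This preserves (3) for the smaller levels, and the choice of $r$ ensures (3) for the others.

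A level acts at most once through each of cases 1 and 2, and at most once through case 3 after the smaller levels have stopped. Hence every level acts finitely often, and eventually ceases to require attention. By (3), the final markers are independent over $V$. By case 2, if $W_i\cap V=\emptyset$, then $W_i\subseteq V+E_{g_i+1}$ for the final $g_i$. Thus $V$ is strongly supermaximal.

Let $W\in\mathcal L(V)$ be proper. As $W/V$ has finite dimension, there is $k$ such that $W$ contains no final marker of a level $\geq k$. Fix a stage $s_0$ from which on no level below $k$ acts. Given $i\geq k$, use $W$ to find a stage $s\geq s_0$ at whose beginning none of the markers of levels $k,\dots,i$ lies in $W$. No level $\leq i$ acts from then on, since the first such action would put one of these markers into $V$. So $i\in K$ iff level $i$ acted through case 1 before stage $s$. Hence $K\leq_T W$.

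Suppose that $\mathcal L(V^\omega)$ is *InfBC*-learnable. By Theorem 4.1(c) and a one-one reduction of $C$ to $K$, some $\Psi_e$ computes a finite variant of $C$ from each proper member of $\mathcal L(V)$. Consider a level $i=\langle e,k\rangle$ and its final marker $\epsilon_{g_i}$. Only finitely many numbers $\langle i,n\rangle$ enter $C$. So $\Psi_e^{V+F\epsilon_{g_i}}(z)=0$ for some $z=\langle i,n\rangle\notin C$. Level $i$ must therefore end up declared satisfied, as otherwise it would require attention at almost all stages.

The computation used at its last declaration has oracle $V[s+1]$, and all later actions preserve it. Thus $\Psi_e^V(z)=0$ for some $z=\langle i,n\rangle\in C$. This happens for every $k$, so $\Psi_e^V$ makes infinitely many errors, a contradiction. □

**Example 4.4.** Over the rationals, there is an r.e. space $V$ such that $\mathcal L(V^\omega)$ is *InfEx*-learnable, but no oracle machine has domain exactly $\overline K$ relative to all proper members of $\mathcal L(V)$.

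**Proof.** By [14, Theorem 4.1], there is a strongly supermaximal space $V'$ such that $\overline K$ is uniformly enumerable relative to the proper members of $\mathcal L(V')$. Then $Y=(V')^\omega$ has the same enumeration property: from a proper $U\in\mathcal L(Y)$, pass to a proper $l_i^{-1}(U)$. Let $\Gamma$ be a machine witnessing this for $Y$. Fix $q\notin V'$. The vectors $b_n=l_n(q)$ are independent over $Y$.

Let $Y[s]$ be an effective increasing sequence of finite-dimensional spaces with union $Y$. For a subspace $S$, put $Z_i(S)=l_i(S)+\sum_{j\neq i}l_j(V_\infty)$. For each $i$, wait for a stage $s$ at which $\Psi_i^{Z_i(Y[s])}(i)$ converges within $s$ steps.

- If there is no such stage, let $h_i$ be the identity on $V_\infty$.
- Otherwise take the first such $s$ and put $i$ into $C$. Choose $r$ such that $E_r$ contains $Y[s]$ and the $i$th components of all queries. Let $h_i$ be the linear surjection that sends $Y[s]$ to 0, sends a basis of a complement of $Y[s]$ in $E_r$ to distinct vectors $b_n$, and sends each $\epsilon_{r+n}$ to $\epsilon_n$.

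The spaces $Y_i=h_i^{-1}(Y)$ are proper. They are uniformly r.e., since $Y[s]$ may be enumerated into $Y_i$ while waiting. Put $V=\sum_i l_i(Y_i)$.

In the second case $Y_i\cap E_r=Y[s]$. So in both cases $\Psi_i^{Z_i(Y_i)}(i)$ converges iff $i\in C$. Each $Z_i(Y_i)$ is a proper member of $\mathcal L(V)$. Hence no machine has domain $\overline C$ relative to all proper members. As $C\leq_m K$, none has domain $\overline K$ either.

It remains to check Theorem 4.1(d). Given a proper $W\in\mathcal L(V)$, find $i$ such that $W'=l_i^{-1}(W)$ is proper. Since $W'\supseteq Y_i\supseteq\ker h_i$, the space $h_i(W')$ is a proper member of $\mathcal L(Y)$. It is computable from $W'$ and a program for $h_i$. On input $z$, run $\Gamma^{h_i(W')}(z)$, using the identity in place of $h_i$ if $i$ has not entered $C$ by stage $z$. The correct map is used for almost all $z$, so the domain is a finite variant of $\overline K$. □

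## 5. Learnability and the lattice of subspaces

In this section we regard $\mathcal L(V)$ as the lattice of r.e. subspaces of $Q=V_\infty/V$, with the operations $+$ and $\cap$. A sequence in $Q$, or a map between two such quotients, is *recursive* if it is given by a recursive function on representatives.

**Definition 5.1.** An r.e. space $V$ is *ample* if $Q=Z_0\oplus Z_1\oplus Z_2$ for r.e. subspaces $Z_i$, each of which contains a linearly independent recursive sequence $b^i_0,b^i_1,\dots$. We then write $b_n$ for $b^0_n$, and $B$ for the span of the $b_n$.

If $V\neq V_\infty$, then $V^\omega$ is ample. To see this, sort the summands by their index modulo 3 and use the vectors $l_n(q)$ for a fixed $q\notin V$.

The next lemma expresses recursive maps by lattice terms. Its first step is the device used by Guichard [13].

**Lemma 5.2.** *There are lattice terms $u(Y;\bar P)$ and $t(Y;\bar P)$ such that the following hold for every ample $V$.*

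(a) *If $h:B\to Z_i$ is linear and $(h(b_n))_n$ is recursive, then for suitable parameters in $\mathcal L(V)$ we have $u(Y;\bar P)=h(Y)$ for all subspaces $Y\subseteq B$.*

(b) *If $(v_n)_n$ is a recursive sequence in $Q$, then for suitable parameters in $\mathcal L(V)$ we have $t(Fb_n;\bar P)=Fv_n$ for all $n$.*

**Proof.** Put
$$T(Y;C,G,Z)=(((Y+C)\cap G)+Z)\cap C.$$
Suppose that $Z\cap C=0$, that $(x_n)$ is an independent recursive sequence in $Z$, and that $(y_n)$ is a recursive sequence in $C$. Let $g$ be the linear map $x_n\mapsto y_n$, and let $G$ be the r.e. space spanned by the vectors $x_n+y_n$. For $Y$ inside the span of the $x_n$,
$$(Y+C)\cap G=\{x+g(x):x\in Y\}.$$
Hence $T(Y;C,G,Z)=(Z+g(Y))\cap C=g(Y)$.

(a) Let $u$ be the composition of two copies of $T$. Choose $j\notin\{0,i\}$. Use the first copy to send $b_n$ to $b^j_n$, and the second to send $b^j_n$ to $h(b_n)$.

(b) For $i<3$, let $C_i$ be the sum of the two summands other than $Z_i$, and let $\pi_i:Q\to C_i$ be the projection with kernel $Z_i$. It is recursive, since one can search for the decomposition of a vector. Use $u$ to send $b_n$ to $b^i_n$, then use $T$ to send $b^i_n$ to $\pi_i(v_n)$, and then add $Z_i$. The resulting term has value $Fv_n+Z_i$ at $Fb_n$. Let $t$ be the intersection of these three terms.

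It remains to see that $\bigcap_{i<3}(Fv+Z_i)=Fv$. Suppose that $y=c_iv+z_i$ with $z_i\in Z_i$ for $i<3$. If two of the scalars $c_i$ agree, then the corresponding $z_i$ agree and so vanish, and $y\in Fv$. Otherwise $v\in Z_i+Z_j$ for all $i\neq j$. Then $v=0$ and $y\in Z_0\cap Z_1=0$. □

**Theorem 5.3.** *Let $V$ be ample and let $V'$ be any r.e. space. Every isomorphism $\Xi:\mathcal L(V)\to\mathcal L(V')$ is induced by a recursive semilinear bijection from $V_\infty/V$ to $V_\infty/V'$ with a recursive inverse.*

**Proof.** The elements of finite height in either lattice are exactly the finite-dimensional subspaces of the quotient. By the fundamental theorem of projective geometry, there is a semilinear bijection $S$ with $\Xi(Fx)=F\,Sx$ for all $x$. A subspace is determined by the lines it contains, so $\Xi(U)=S(U)$ for all $U\in\mathcal L(V)$.

By Lemma 5.2(b), there are parameters with $Fb_{n+1}=t(Fb_n;\bar P)$. Then
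$$\Xi(Fb_{n+1})=t(\Xi(Fb_n);\Xi(\bar P)).$$
Sums and intersections are effective on r.e. indices, so the spaces $\Xi(Fb_n)$ are uniformly r.e. Apply the lemma again, with $v_n$ the class of the vector with code $n$. It follows that the spaces $\Xi(Fv_n)$ are uniformly r.e. In other words, the relation $y\in F\,Sx$ is r.e.

Fix independent $x_0,x_1\in Q$ and representatives of $Sx_0,Sx_1$. We claim that
$$y=Sx\iff y\in F\,Sx\ \text{ and }\ y+Sx_j\in F\,S(x+x_j)\text{ for }j=0,1.$$
The forward direction is clear. Conversely, the right side puts $d=y-Sx$ into each of $F\,Sx$, $F\,S(x+x_0)$ and $F\,S(x+x_1)$. If $d\neq0$, then all three equal $Fd$. This gives $Sx_0,Sx_1\in Fd$, contrary to independence.

So the graph of $S$ is r.e., and both $S$ and its inverse can be computed by search. □

**Theorem 5.4.** *Let $I$ be an arithmetical set such that $V_i$ is ample for all $i\in I$. There is a first-order sentence $\theta_I$ in the language of lattices such that, for every r.e. space $V$,*
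$$\mathcal L(V)\models\theta_I\iff\mathcal L(V)\cong\mathcal L(V_i)\text{ for some }i\in I.$$

**Proof.** We first find a formula that, with suitable parameters, defines $\{Fb_n:n\in\mathbb N\}$ for every ample space. Identify $B$ with the polynomial ring $F[\xi]$ by $b_n=\xi^n$. Let $\lambda$ be multiplication by $\xi$, and let $\rho$ be the linear map with $\rho(\xi^{n+1})=\xi^n$ and $\rho(1)=0$. By Lemma 5.2(a), invariance of a subspace of $B$ under $\lambda$ or $\rho$ is first-order in parameters.

- The $\rho$-invariant subspaces other than $B$ are the spaces $B_m$ of polynomials of degree less than $m$.
- The $\lambda$-invariant subspaces are the ideals. They are principal, hence r.e. The ideals $(\xi^n)$ are those nonzero ideals $J$ for which every ideal $J'$ with $J\subseteq J'\neq B$ lies in $\lambda(B)$.

The lines $Fb_n$ are exactly the atoms of the form $(\xi^n)\cap B_m$. This gives the formula.

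Now let $V$ be arbitrary. A choice of parameters is to specify:

- the set $\mathcal N$ defined by this formula;
- an element $a_0$;
- unary functions $s,t_1,t_2,t_3,t_4,\nu$, each an instance of the term $t$.

Consider the ternary relations
$$\{(t_1Y,t_2Y,t_3Y):Y\in\mathcal N\}\quad\text{and}\quad\{(t_1Y,t_2Y,t_4Y):Y\in\mathcal N\}.$$
Call the parameters *good* if they satisfy the following first-order conditions.

(i) We have $a_0\in\mathcal N$, and $s$ maps $\mathcal N$ injectively into $\mathcal N-\{a_0\}$. The two relations are graphs of binary operations on $\mathcal N$. These satisfy the recursion equations of addition and multiplication, with zero $a_0$ and successor $s$.

(ii) For each $Y\in\mathcal N$, some $U$ contains all other members of $\mathcal N$ but does not contain $Y$.

(iii) If $U$ contains $a_0$, and contains $s(Y)$ whenever it contains $Y\in\mathcal N$, then $U$ contains all members of $\mathcal N$.

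Good parameters always define the standard model of arithmetic. Indeed, the spaces $a_n=s^n(a_0)$ are uniformly r.e., because $s$ is given by a lattice term. So their sum $U_0$ belongs to $\mathcal L(V)$. By (ii), the only members of $\mathcal N$ contained in $U_0$ are the $a_n$. Then (iii), applied to $U_0$, gives $\mathcal N=\{a_n:n\in\mathbb N\}$. By (i), the operations are the usual ones.

For $U\in\mathcal L(V)$, put $\widehat U=\{n:\nu(a_n)\subseteq U\}$. Let $\theta_I$ say that there are good parameters and a number $i\in I$ such that:

(iv) for all $U$ and $U'$, we have $U\subseteq U'$ iff $\widehat U\subseteq\widehat{U'}$;

(v) the sets $\widehat U$ are exactly the sets of codes of the spaces $V_i+V_e$, for $e\in\mathbb N$.

This is first-order, since $i\in I$ and $n\in V_i+V_e$ can be expressed in the interpreted arithmetic.

If $\theta_I$ holds, then $U\mapsto\widehat U$ is an isomorphism from $\mathcal L(V)$ onto $\mathcal L(V_i)$. For the converse, it suffices to verify $\theta_I$ in $\mathcal L(V_i)$ for $i\in I$. Take $\mathcal N=\{Fb_n:n\in\mathbb N\}$ and $a_0=Fb_0$. By Lemma 5.2(b), the remaining parameters can be chosen so that:

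- $s(Fb_n)=Fb_{n+1}$;
- $t_1,t_2,t_3,t_4$ send $Fb_{\langle m,n\rangle}$ to $Fb_m,Fb_n,Fb_{m+n},Fb_{mn}$, respectively;
- $\nu(Fb_n)$ is spanned by the class of the vector with code $n$.

Then (i)–(v) hold. □

**Corollary 5.5.** *There is a first-order sentence $\theta$ such that the following hold for all r.e. spaces $V,W\neq V_\infty$.*

(a) *The conditions of Theorem 4.1 hold for $V$ iff $\mathcal L(V^\omega)\models\theta$.*

(b) *The lattices $\mathcal L(V^\omega)$ and $\mathcal L(W^\omega)$ are elementarily equivalent iff there is a recursive semilinear bijection between $V_\infty/V^\omega$ and $V_\infty/W^\omega$. In that case $V\equiv_T W$.*

**Proof.** (a) Let $I$ be the set of $i$ such that $V_i$ is ample and $\mathcal L(V_i)$ is *InfEx*-learnable. Both conditions quantify only over numbers and indices, so $I$ is arithmetical. Put $\theta=\theta_I$.

If $\mathcal L(V^\omega)$ is *InfEx*-learnable, then it satisfies $\theta$, because $V^\omega$ is ample. If it satisfies $\theta$, then it is isomorphic to some $\mathcal L(V_i)$ with $i\in I$. By Theorem 5.3, the isomorphism is induced by recursive maps in both directions. Taking preimages under these maps translates informants and indices, so a learner for $\mathcal L(V_i)$ gives one for $\mathcal L(V^\omega)$.

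(b) A recursive semilinear bijection has a recursive inverse, and so induces a lattice isomorphism. For the converse, apply Theorem 5.4 with $I$ consisting of one index of $V^\omega$, and then apply Theorem 5.3. Finally, such a bijection gives $V\equiv_T V^\omega\equiv_m W^\omega\equiv_T W$. □

For a 0-thin space, the lattice consists of the finite-dimensional subspaces of the quotient and the whole quotient. So all these lattices are isomorphic. By Corollary 5.5(b) and [8], the lattices of their infinite powers have infinitely many different first-order theories.

## 6. Extending the characterization

The proof of Theorem 4.1 uses direct sums, but no linear algebra. It therefore applies to other structures, including the recursive matroids of [14, Definition 5.2]. The infinite power of a matroid on a set $X$ has the ground set $\mathbb N\times X$, and a subset is closed iff each of its sections $\{x:(i,x)\text{ belongs to it}\}$ is closed. For groups and modules, the infinite power is the restricted direct product. Substructures are identified with the sets of codes of their elements.

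**Theorem 6.1.** *Let $\mathcal L$ be one of the following classes:*

- *the r.e. closed sets of a recursive matroid;*
- *the r.e. submodules of a recursively presented module over a recursive ring;*
- *the r.e. subgroups, or the r.e. normal subgroups, of a recursively presented group.*

*Let $\mathcal L^\omega$ be the corresponding class for the infinite power. Then $\mathcal L^\omega$ is InfBC-learnable iff it is InfEx-learnable, iff one oracle machine computes a finite variant of $K$ from every member of $\mathcal L$ other than the whole structure.*

**Proof.** Let $l_i$ be the embedding of the $i$th factor. The proof of Theorem 4.1 needs the following facts, all of which hold in each of the listed cases.

1. A proper $U\in\mathcal L^\omega$ omits an element of the form $l_i(x)$, and then $l_i^{-1}(U)$ is a proper member of $\mathcal L$.
2. For $W\in\mathcal L$ and r.e. $A$, the substructure $U(W,A)$ that has the whole factor at each $i\in A$, and $W$ at each other $i$, belongs to $\mathcal L^\omega$.
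3. Membership of an element in $U(W,A)$ is decided by $W$ and by the values $A(i)$ at the finitely many coordinates named in its code.

Fact 1 gives the implication (d) ⇒ (a). Facts 2 and 3, together with Theorem 3.1, give (b) ⇒ (c). □
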